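# When Do Average Impulse Responses Reveal State Dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much is lost when conditional impulse responses are averaged into the average structural functions (ASFs) that nonparametric local projections estimate. We study Markov economies in which a scalar policy variable shifts the state additively and the outcome is any polynomially bounded function of the state. The transition law is unrestricted, except that it must approach a given stable Gaussian VAR sufficiently fast far from the mean. Under generic conditions on that VAR, nothing is lost: the ASFs, taken over all policy values and horizons, determine the conditional expectation of the outcome at every horizon and almost every state. In this class, linear ASFs rule out state dependence. For nonsingular innovations, we find the exact Gaussian exponent of approach that separates identification from its failure. No finite set of horizons suffices in general. The results concern population identification.

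**Keywords:** Impulse responses, average structural function, state dependence, local projections, nonparametric identification.
**JEL:** C14, C32

## 1 Introduction

This paper studies whether state-dependent impulse responses can be recovered from unconditional ones. Huang, Jordà, Marcellino and Tornese (2026) make nonparametric local projections feasible with many controls by reducing the conditional expectation $\mu_h(x,w)=\mathbb E[Y_{t+h}\mid X_t=x,W_t=w]$ to the *average structural function* $\phi_h(x)=\mathbb E[\mu_h(x,W_t)]$. With 87 controls, a function of 88 variables becomes a curve. They use these curves to study sign and size effects, and leave conditional responses for future work.

Sign, size and state dependence are usually treated as separate kinds of nonlinearity (Koop et al., 1996; Gonçalves et al., 2024), and averaging seems to erase the third. At a single horizon it does. But the ASF is defined at every horizon, and an intervention moves the state in a different direction at each one. We show that these one-dimensional views can determine everything that was averaged away.

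Our setting is a Markov economy whose state is shifted additively by policy. The outcome function and the dynamics on any bounded region are nonparametric. Far from the mean, the dynamics approach a stable Gaussian VAR with invertible coefficient matrix. We require that policy excite every mode of this VAR and that its roots satisfy no multiplicative relation. Both conditions hold for almost every VAR.

We obtain three results. First, given the limiting VAR, the long-horizon ASFs of a single outcome determine its conditional expectation at all horizons, including on impact. Second, even if the limiting VAR is unknown, linear ASFs imply that there is no state dependence, and sign-symmetric ASFs imply that opposite states respond alike. Third, with nonsingular innovations, the required speed of approach has an exact threshold exponent. Below it, there are geometrically mixing economies with state-dependent responses whose ASFs are exactly those of the VAR.

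The closest econometric work goes in the opposite direction, from a nonlinear model to its averages. Kolesár and Plagborg-Møller (2025) express linear local projections on observed shocks as averages of ASF slopes. You (2026) computes conditional and average responses in quadratic autoregressions and observes that the ASF integrates out state dependence. His model has a state-dependent impact coefficient that never appears in the ASF, a feature our additivity assumption excludes. We are not aware of an earlier result that recovers conditional responses from ASFs.

The idea that time can substitute for missing directions of observation comes from systems theory. Zeng et al. (2016) recover the initial distribution of a linear system from its output distributions by tomography, and the polynomial argument in our Proposition 1 is dual to theirs. Aldroubi et al. (2017) recover a signal from samples of its evolution under a known linear operator, and Sontag et al. (2009) determine which pulses identify a generic bilinear system. Here the evolution is itself unknown, stochastic and nonparametric. The proof uses a form of Hardy's (1933) uncertainty principle. The threshold resembles one in inverse scattering, where insufficiently decaying potentials can be transparent (Grinevich and Novikov, 1995).

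Section 2 gives an example. Section 3 presents the model and the identification results, Section 4 examines their limits, and Section 5 concludes. All proofs are in the Appendix.

## 2 An illustrative example

Let $X_t$ be an i.i.d. Gaussian shock that moves two state variables,

$$S_{i,t}=\lambda_iS_{i,t-1}+X_t+\varepsilon_{i,t},\qquad i=1,2,$$

where $0<|\lambda_i|<1$, the $\varepsilon_{i,t}$ are independent Gaussian noise, and all shocks have mean zero. Let $Y_t=S_{1,t}^2-S_{2,t}^2$. The marginal effect of policy on impact is $2(S_{1,t}-S_{2,t})$. It depends on the state but averages to zero, so $\phi_0$ is flat. At later horizons, however,

$$\phi_h(x)=(\lambda_1^{2h}-\lambda_2^{2h})\,x^2+\text{constant}.$$

Because the two states decay at different speeds, the state dependence reappears as sign asymmetry.

More generally, if $Y_t=b_{11}S_{1,t}^2+b_{12}S_{1,t}S_{2,t}+b_{22}S_{2,t}^2$, then

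$$\tfrac12\phi_h''=b_{11}\lambda_1^{2h}+b_{12}(\lambda_1\lambda_2)^h+b_{22}\lambda_2^{2h}.$$

Three horizons recover the three coefficients, provided that $\lambda_1^2$, $\lambda_1\lambda_2$ and $\lambda_2^2$ are distinct. If $\lambda_2=-\lambda_1$, the first outcome has flat ASFs at every horizon.

The example is easy because the state is linear and the outcome has three parameters. Once nonlinearity feeds back into the state, each horizon brings a new unknown function of the whole state, while supplying only one more curve.

## 3 Recovering conditional responses

Let $S_t\in\mathbb R^n$ be Markov with transition kernel $P$, relative to an information set that includes the scalar policy variable $X_t$ and the controls $W_t$. The outcome is $Y_t=g(S_t)$, possibly plus independent mean-zero noise. Policy enters through

$$S_t=\iota X_t+V_t,\qquad V_t\perp X_t\mid W_t, \tag{1}$$

for a fixed vector $\iota\neq0$. Write $m_h=P^hg$ for the forecast of $Y_{t+h}$ given the state, and let $V$ have the marginal law of $V_t$. Then

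$$\mu_h(x,w)=\mathbb E[m_h(\iota x+V_t)\mid W_t=w],\qquad \phi_h(x)=\mathbb E[m_h(\iota x+V)]. \tag{2}$$

The response in state $s$ to a policy change $\delta$ is $m_h(s+\iota\delta)-m_h(s)$. An *economy* consists of $P$, $g$ and the law of $V$. We treat its ASFs as known.

**Example 1** (Policy level). Let $S_t=(X_t,W_t')'$, let $\iota$ be the first coordinate vector, and let $V_t=(0,W_t')'$. Then (1) holds automatically and $m_h=\mu_h$. Further lags may be added to the controls without changing $\phi_h$. This covers the first simulation design of Huang et al. (2026).

**Example 2** (Observed shock). Let $S_t=AS_{t-1}+\iota X_t+\varepsilon_t$ be stationary, with $X_t\sim N(0,\sigma^2)$, $\sigma>0$, and $\varepsilon_t$ centered Gaussian, independent of each other and over time. Take $W_t=S_{t-1}$ and $V_t=AS_{t-1}+\varepsilon_t$.

### 3.1 Assumptions

Write $\langle s\rangle=1+|s|$ and $|s|_B^2=s'B^{-1}s$. The benchmark is the Gaussian VAR kernel $P_0(s,\cdot)=N(As,\Omega)$. The matrix $A$ is invertible, with eigenvalues $\lambda_1,\dots,\lambda_n$ and spectral radius $r<1$. The covariance $\Sigma=\sum_{j\ge0}A^j\Omega A'^j$ is positive definite.

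**Assumption 1** (Economy). For some $d\ge0$:

(a) $|g(s)|\le C\langle s\rangle^d$, and $V$ has finite moments of all orders.

(b) The discrepancy $\Delta(s)=\int\langle y\rangle^d\,|P-P_0|(s,\mathrm dy)$ is bounded. Moreover, either (i) $\Delta$ vanishes outside a bounded set, or (ii) $\Omega$ is positive definite and, for some $\kappa>1$,

$$\Delta(s)\le C\exp\!\left(-\tfrac\kappa2|As|_\Omega^2\right). \tag{3}$$

Assumption 1(a) requires no smoothness, so $g$ may be a recession indicator or a polynomial. Assumption 1(b) permits thresholds, changing volatility and non-Gaussian shocks on an arbitrarily large bounded region. Case (i) allows singular $\Omega$, and hence VARs with several lags in companion form. The assumption excludes nonlinear dynamics that persist in the tails, as in standard smooth-transition VARs.

**Assumption 2** (Benchmark).

(a) The vectors $\iota,A\iota,\dots,A^{n-1}\iota$ span $\mathbb R^n$.

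(b) $\prod_i\lambda_i^{\ell_i}\ne1$ for every nonzero $\ell\in\mathbb Z^n$ with $\sum_i\ell_i=0$.

(c) $\prod_i\lambda_i^{\ell_i}\ne1$ for every nonzero $\ell\in\mathbb Z^n$.

Assumption 2(a) says that policy eventually moves the state in every direction, so it excludes exogenous state variables. Parts (b) and (c) are non-resonance conditions like those in Poincaré's linearization theorem, and (c) implies (b).

Each violation is contained in the zero set of one of countably many polynomials in the VAR coefficients. None of these polynomials vanishes identically, as decoupled autoregressions whose roots are reciprocals of distinct primes show. Assumption 2 therefore holds for Lebesgue-almost every VAR.

### 3.2 Identification

**Theorem 1** (Identification). Consider two economies that satisfy Assumption 1 with the same $(A,\Omega,\iota)$, and let Assumption 2(a) hold. Suppose either that Assumption 2(c) holds, or that Assumption 2(b) holds and $V$ has the same law in both economies. If $\phi_h\equiv\tilde\phi_h$ for all sufficiently large $h$, then

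$$m_h=\tilde m_h\quad\text{Lebesgue-almost everywhere, for every }h\ge0.$$

Theorem 1 is global, in that the two economies need not be close to each other or to the benchmark. Under Assumption 2(c), it does not even require knowledge of the distribution over which the responses were averaged. If the ASFs of all state variables are available, $A$ and $\iota$ are identified as well, because their slopes as $x\to\infty$ are $A^h\iota$ by (4) below.

The theorem uses all policy values. If $V$ contains an independent Gaussian component in the direction $\iota$, then $\phi_h$ is a Gaussian convolution and hence analytic. In that case any interval of policy values suffices.

The next result requires no knowledge of the benchmark.

**Theorem 2** (Shape). Let Assumptions 1 and 2 hold.

(a) If $\phi_h$ is affine for all sufficiently large $h$, then $m_h$ is almost everywhere equal to an affine function for every $h\ge0$.

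(b) If, for some baseline $x_0$, the sum $\phi_h(x_0+x)+\phi_h(x_0-x)$ is constant in $x$ for all sufficiently large $h$, then $m_h(s)+m_h(-s)$ is almost everywhere constant for every $h\ge0$.

Part (a) says that, in this class, state dependence cannot occur without sign or size dependence in the unconditional responses. Under the conclusion of part (b), a tightening in state $s$ has exactly the opposite effect of an equal easing in state $-s$, so marginal responses in the two states agree wherever they are defined. Thus a difference between marginal responses in booms and in the mirror-image slumps forces sign asymmetry in the ASFs at infinitely many horizons.

The proofs have three steps. We first write $m_h$ as a sum of nonlinear terms, each propagated by the linear VAR. We then let the horizon and the intervention grow together, with $x=cr^{-h}$. Non-resonance separates the resulting geometric rates and reveals all derivatives of one auxiliary function along the most persistent eigenspace. Finally, the uncertainty principle separates the nonlinear terms from one another by their Gaussian decay.

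## 4 Limits of identification

We first show that the restriction $\kappa>1$ cannot be relaxed to any $\kappa<1$.

**Theorem 3** (Threshold). Let $n\ge2$ and let $\Omega$ be positive definite. In Example 1, let the outcome be the last state variable, $g(s)=\mathbf e_n's$. There are two stationary, geometrically $\beta$-mixing economies with positive transition densities and a common stationary law such that:

(a) both satisfy Assumption 1(a), and satisfy (3) for every $\kappa<1$ and every $d$;

(b) in both, $\phi_h(x)=\mathbf e_n'A^h\iota\,x$ for all $x$ and $h$;

(c) in the first, $m_1(s)=\mathbf e_n'As$, whereas in the second,

$$m_1(s)=\mathbf e_n'As+f_1(x)f_2(w),\qquad s=(x,w')',$$

where $f_1$ and $f_2$ are nonzero, continuous and compactly supported, and $f_1$ vanishes for $x\le0$.

The conclusions of Theorems 1 and 2 thus fail for $\kappa<1$, whatever the roots of $A$. The threshold has a simple meaning. Up to a constant, $\exp(-|As|_\Omega^2/2)$ is the density with which the VAR jumps from $s$ to the origin in one period. Identification holds when departures from the VAR are exponentially rarer than such jumps, and can fail when they are exponentially more frequent.

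We next turn to the roots and the number of horizons.

**Proposition 1.** Consider Example 2, with the dynamics known.

(a) If $A$ is diagonalizable and Assumption 2(a) or 2(b) fails, there is a polynomial $g$ with $\iota'\nabla g\not\equiv0$ whose ASFs all vanish.

(b) Let Assumptions 2(a) and 2(b) hold, let $d\ge1$, and put $N=\binom{n+d-1}{d}$. Polynomials $g$ of degree at most $d$ are identified by $\phi_0,\dots,\phi_{N-1}$. They are not identified by any set of fewer than $N$ horizons.

Together with Theorem 1, part (a) shows that Assumptions 2(a) and 2(b) are necessary and sufficient in Example 2 when $A$ is diagonalizable. Part (b) shows that no finite set of horizons identifies a general $g$ when $n\ge2$.

The count also matters in practice. A quadratic outcome requires six horizons with three state variables. With seven variables and twelve lags it requires 3,570. In a large system, linear ASFs over a few dozen horizons therefore do not rule out state dependence.

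## 5 Conclusion

This paper shows that averaging over the controls can preserve all conditional impulse responses, provided that the ASFs are taken jointly over horizons. The result holds for Markov economies with additive policy impact that approach a generic Gaussian VAR fast enough in the tails. With nonsingular innovations, the required exponent is sharp.

Several questions remain. We do not settle the boundary case $\kappa=1$, or whether Assumption 2(c) is necessary when the law of $V$ is unknown. We also provide no estimator. The proof extracts exponentially small terms, so stable recovery should be expected to need further restrictions.

## Appendix: Proofs

Throughout, $\varphi_B$ is the $N(0,B)$ density and $C$ is a constant that may change between occurrences. Sections A.1–A.4 maintain Assumptions 1, 2(a) and 2(b).

### A.1 Preliminaries

Define $k_0=g$ and $k_j=(P-P_0)P^{j-1}g$ for $j\ge1$. Since $m_h=P_0m_{h-1}+k_h$,

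$$m_h=\sum_{j=0}^hP_0^{h-j}k_j. \tag{4}$$

Here $P_0^mk(s)=\mathbb E\,k(A^ms+\xi_m)$ with $\xi_m\sim N(0,\Sigma-A^m\Sigma A'^m)$. Because $A$ is invertible, $P_0$ preserves equality almost everywhere.

Assumption 2(b) makes the eigenvalues distinct. Decompose $\mathbb R^n=E_1\oplus\dots\oplus E_q$, with one invariant line for each real eigenvalue and one invariant plane for each conjugate pair. On $E_i$ we have $A=r_iR$, where $r_i>0$ and $R$ acts as $\pm1$ or, in a suitable basis, as rotation by an angle $\omega_i$. The component $\iota_i$ of $\iota$ in $E_i$ is nonzero by Assumption 2(a).

Each $r_i^2$ is a product of two eigenvalues. Assumption 2(b) therefore gives $\prod_i r_i^{\ell_i}\neq1$ for nonzero integer $\ell$ with zero sum, and Assumption 2(c) gives this for all nonzero integer $\ell$. In particular, we may order the moduli as $r=r_1>\dots>r_q$. Put $\theta_i=r_i/r$ for $i\ge2$.

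Applying Assumption 2(b) to ratios of conjugate eigenvalues shows that no nontrivial integer combination of the $\omega_i$ lies in $\pi\mathbb Z$. Let $\mathbb G$ be the torus of maps that rotate each plane $E_i$ and fix each line. By Kronecker's theorem, $\{R^h:h\text{ even},\ h\ge H\}$ is dense in $\mathbb G$ for every $H$.

**Lemma 1.** There are a positive definite $\Xi$, a constant $C_0$, and $u\in E_1$ with $|u|_\Sigma=1$, such that

$$|k_j(s)|\le C_0^j\,e^{-|s|_\Xi^2/2}\quad(j\ge1),\qquad \inf_{j\ge1}|A^{-j}u|_{\Sigma+\Xi}>1.$$

The same choices can be made for two economies with a common benchmark.

*Proof.* Boundedness of $\Delta$ gives $P\langle\cdot\rangle^d\le C\langle\cdot\rangle^d$, so $|k_j|\le C^j\Delta$. Also $A\Sigma A'=\Sigma-\Omega\preceq\Sigma$, so $|A^{-1}y|_\Sigma\ge|y|_\Sigma$ for all $y$.

In case (ii), take $\Xi=\kappa^{-1}A^{-1}\Omega A'^{-1}$. Then

$$A(\Sigma+\Xi)A'=\Sigma-(1-\kappa^{-1})\Omega\preceq\Sigma/\eta$$

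for some $\eta>1$. Hence $|A^{-j}u|_{\Sigma+\Xi}^2\ge\eta|A^{1-j}u|_\Sigma^2\ge\eta$ for any $u\in E_1$ with $|u|_\Sigma=1$.

In case (i), the first bound holds for every $\Xi$. Nonzero orbits of $A^{-1}$ in $E_1$ diverge, so some $u\in E_1$ has $|A^{-1}u|_\Sigma>|u|_\Sigma=1$. Take $\Xi=\epsilon\Sigma$ with $\epsilon$ small.

For two economies, if $\Omega$ is singular then both are in case (i). Otherwise (i) implies (ii), and we use the smaller $\kappa$. ∎

### A.2 Separating the nonlinear terms

Call a sequence $(F_j)_{j\ge0}$ of entire functions on $\mathbb C^n$ *admissible* if there is $C_1$ such that, for every multi-index $\gamma$, every $\epsilon\in(0,1)$ and all real $p,y$,

$$|\partial^\gamma F_j(p+\mathrm iy)|\le C_{j\gamma}\,(\langle p\rangle\langle y\rangle)^{C_{j\gamma}}\,e^{|y|_\Sigma^2/2}\qquad(j\ge0), \tag{5}$$

$$|\partial^\gamma F_j(p)|\le C_{\gamma\epsilon}\,C_1^j\,e^{-(1-\epsilon)|p|_{\Sigma+\Xi}^2/2}\qquad(j\ge1). \tag{6}$$

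Admissibility is preserved by linear combinations, by the shift $j\mapsto j+1$, by reflection $v\mapsto-v$, and by the Euler operator $\mathcal E=v'\nabla$. Since $|A^{-j}v|\ge r^{-j}|v|/C$, the series $\sum_jF_j(A^{-j}v)$ and all its termwise derivatives converge locally uniformly on $\mathbb R^n\setminus\{0\}$.

The functions $G_j=k_j*\varphi_\Sigma$ are admissible. Bound (5) follows from $|\varphi_\Sigma(p+\mathrm iy)|=\varphi_\Sigma(p)e^{|y|_\Sigma^2/2}$. Bound (6) follows from Lemma 1 and $|\partial^\gamma\varphi_\Sigma|\le C\varphi_{\Sigma/(1-\epsilon)}$. Define

$$U(v)=\sum_{j\ge0}G_j(A^{-j}v).$$

Call a smooth function *flat* if it and all its derivatives vanish on $E_1\setminus\{0\}$.

**Lemma 2.** If $(F_j)$ is admissible and $\sum_jF_j(A^{-j}\cdot)$ is flat, then every $F_j$ is zero.

*Proof.* Fix $\gamma$ and put $f(z)=(\partial^\gamma F_0)(zu)$ for $z\in\mathbb C$. Let $\eta_j=|A^{-j}u|_{\Sigma+\Xi}^2$. By Lemma 1, we can choose $\epsilon,a,b$ with

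$$1<b<a<(1-\epsilon)\inf_{j\ge1}\eta_j.$$

For real $|c|\ge1$, flatness and (6) give

$$|f(c)|\le\sum_{j\ge1}C^je^{-(1-\epsilon)\eta_jc^2/2}\le e^{-ac^2/2}\sum_{j\ge1}C^je^{-((1-\epsilon)\eta_j-a)/2}.$$

The last sum is finite because $\eta_j\ge r^{-2j}/C$. Thus the entire function $H(z)=f(z)e^{bz^2/2}$ tends to zero along the real axis. By (5),

$$|H(c+\mathrm iy)|\le C(1+|c|+|y|)^C\,e^{bc^2/2-(b-1)y^2/2}.$$

So $H$ is also bounded on the double sector $(b-1)y^2\ge2bc^2$. What remains are four sectors of opening less than $\pi/2$, on whose sides $H$ is bounded.

The Phragmén–Lindelöf theorem states that a holomorphic function on such a sector, continuous and bounded on its sides and of growth $O(e^{C|z|^2})$, is bounded. Hence $H$ is constant by Liouville's theorem, and the constant is zero. In particular $\partial^\gamma F_0(0)=0$ for every $\gamma$, so $F_0=0$.

Replacing $v$ by $Av$ now shows that $\sum_{j\ge0}F_{j+1}(A^{-j}\cdot)$ is flat. Induction completes the proof. ∎

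### A.3 The ASF at long horizons

Let $\psi_\ell(\xi)$ be the homogeneous part of degree $\ell$ of the formal power series

$$e^{-\xi'\Sigma\xi/2}\sum_{i\ge0}\frac{\mathbb E(\xi'V)^i}{i!}.$$

Thus $\psi_0=1$.

**Lemma 3.** For every $N\ge1$, uniformly for $v=A^h\iota x$ in a compact subset of $\mathbb R^n\setminus\{0\}$,

$$\phi_h(x)=\sum_{\ell<N}\big[\psi_\ell(A'^h\nabla)U\big](v)+O(r^{Nh}).$$

*Proof.* Let $L\in\mathbb R$, $|k|\le\langle\cdot\rangle^{-L}$ and $G=k*\varphi_\Sigma$. We first show that, for all $m\ge0$ and all $y$,

$$\Big|\mathbb E\,k(y+A^mV+\xi_m)-\sum_{\ell<N}\psi_\ell(A'^m\nabla)G(y)\Big|\le C_{N,L}\,r^{Nm}\langle y\rangle^{-L}, \tag{7}$$

where $\xi_m$ is independent of $V$. We use the inequality $\langle y+z\rangle^{-L}\le\langle y\rangle^{-L}\langle z\rangle^{|L|}$. It bounds each term on the left by $C\langle y\rangle^{-L}$, which proves (7) for any finite set of $m$.

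For large $m$, the matrix $M=A^m$ satisfies $M\Sigma M'\preceq\Sigma/2$. For $\tau,t\in[0,1]$, set

$$\Gamma_\tau=k*\varphi_{\Sigma-\tau M\Sigma M'},\qquad \Phi(t)=\mathbb E\,\Gamma_{t^2}(y+tMV).$$

Then $\Phi(1)$ is the expectation in (7). Every spatial derivative of $\Gamma_\tau$ is bounded by $C\langle\cdot\rangle^{-L}$, uniformly in $\tau$ and $m$. Moreover,

$$\partial_\tau\Gamma_\tau=-\tfrac12\nabla'M\Sigma M'\nabla\,\Gamma_\tau.$$

The Taylor coefficient of $t^\ell$ in $\Phi$ at zero is therefore $\psi_\ell(M'\nabla)G(y)$.

Each term of $\Phi^{(N)}$ contains $i$ derivatives in $\tau$ and $i'$ derivatives in the direction $MV$, with $2i+i'\ge N$. Since $V$ has all moments, $|\Phi^{(N)}|\le C\|M\|^N\langle y\rangle^{-L}$. Taylor's theorem and $\|A^m\|\le Cr^m$ give (7).

By (2) and (4),

$$\phi_h(x)=\sum_{j=0}^h\mathbb E\,k_j\big(A^{-j}v+A^{h-j}V+\xi_{h-j}\big).$$

Apply (7) to each term, with $m=h-j$ and $y=A^{-j}v$. The chain rule gives

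$$\big[\psi_\ell(A'^{h-j}\nabla)G_j\big](A^{-j}v)=\psi_\ell(A'^h\nabla)\big[G_j\circ A^{-j}\big](v).$$

For $j=0$ take $L=-d$, which gives an error $O(r^{Nh})$. For $j\ge1$, Lemma 1 allows any $L>0$ and gives an error at most $C_LC_0^jr^{N(h-j)}r^{Lj}$. These errors sum to $O(r^{Nh})$ once $C_0r^{L-N}<1$. Finally, by (6), the terms of $U$ with $j>h$ contribute at most $\sum_{j>h}C^j\exp(-r^{-2j}/C)=O(r^{Nh})$. ∎

We now put $x=cr^{-h}$, with $c\ne0$ and $h$ even. Then

$$v=cR^h\Big(\iota_1+\sum_{i\ge2}\theta_i^h\iota_i\Big).$$

For a multi-index $\beta=(\beta_2,\dots,\beta_q)$ and $Q\in\mathbb G$, define

$$T_\beta[F](c,Q)=\frac1{\beta!}\,\partial_t^\beta\,F\Big(cQ\big(\iota_1+\textstyle\sum_{i\ge2}t_i\iota_i\big)\Big)\Big|_{t=0}.$$

If $q=1$, only the empty index occurs. We record two facts.

**Fact 1.** If $T_\beta[F]\equiv0$, then every derivative of $F$ that takes $\beta_i$ directions in $E_i$ for $i\ge2$, and any number in $E_1$, vanishes on $E_1\setminus\{0\}$.

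Indeed, $cQ\iota_1$ ranges over $E_1\setminus\{0\}$, while each $Q\iota_i$ ranges independently over all directions in $E_i$, up to scale. The claim follows by polarization and by differentiating along $E_1$. In particular, $F$ is flat if $T_\beta[F]\equiv0$ for all $\beta$.

Next, split each differentiation direction in $\psi_\ell(A'^h\nabla)$ into its components in the $E_i$. With $\mathbf r=(r_1,\dots,r_q)$, this gives

$$\psi_\ell(A'^h\nabla)=\sum_{\alpha\in\mathbb N^q,\ |\alpha|=\ell}(\mathbf r^\alpha)^h\,D_\alpha(R^h).$$

The constant-coefficient operator $D_\alpha(Q)$ takes $\alpha_i$ derivatives in $E_i$. It is continuous in $Q$ and depends on the economy only through the law of $V$. Also $D_0$ is the identity. Lemma 3 and Taylor's theorem in $t$ now yield

$$\phi_h(cr^{-h})\sim\sum_{\alpha,\beta}(\mathbf r^\alpha\theta^\beta)^h\;T_\beta\big[D_\alpha(R^h)U\big](c,R^h). \tag{8}$$

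This means that, for any $\rho>0$, keeping the finitely many terms with $\mathbf r^\alpha\theta^\beta\ge\rho$ leaves an error $o(\rho^h)$.

**Fact 2.** Suppose a fixed finite linear combination of left-hand sides of (8), over economies or values of $c$, vanishes for all large $h$. Then, for each $\rho$, the combined coefficient of $\rho^h$ vanishes on all of $\mathbb G$.

Otherwise, take the largest $\rho$ for which it does not, and divide by $\rho^h$. That coefficient, evaluated at $R^h$, tends to zero. It is continuous and every tail of $(R^h)$ over even $h$ is dense in $\mathbb G$, a contradiction.

Under Assumption 2(c), the coefficient of $(\theta^\beta)^h$ in (8) is exactly $T_\beta[U]$. To see this, suppose $\mathbf r^\alpha\theta^{\beta'}=\theta^\beta$. The exponents of each $r_i$ on the two sides must agree. Summing them gives $|\alpha|=0$, and then $\beta'=\beta$.

### A.4 Proofs of Theorems 1 and 2

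*Proof of Theorem 1.* Put $F=U-\tilde U$. We show that $F$ is flat.

Under Assumption 2(c), Fact 2 gives $T_\beta[F]\equiv0$ for every $\beta$, and Fact 1 applies.

Suppose instead that $V$ has a common law, so that both expansions involve the same operators $D_\alpha$. If some $T_\beta[F]$ is nonzero, choose such an index $\beta^*$ with $\theta^{\beta^*}$ maximal. Consider any $(\alpha,\beta)$ with $\mathbf r^\alpha\theta^\beta=\theta^{\beta^*}$. Writing $\bar\alpha=(\alpha_2,\dots,\alpha_q)$, we have

$$\theta^{\beta^*}=r^{|\alpha|}\,\theta^{\beta+\bar\alpha}.$$

If $\alpha\ne0$, then $\theta^{\beta+\bar\alpha}>\theta^{\beta^*}$. By maximality $T_{\beta+\bar\alpha}[F]\equiv0$, so $T_\beta[D_\alpha F]\equiv0$ by Fact 1. If $\alpha=0$, then $\beta=\beta^*$ by Assumption 2(b). The coefficient of $(\theta^{\beta^*})^h$ in the difference of the expansions is thus $T_{\beta^*}[F]$. It vanishes by Fact 2, a contradiction.

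In either case, Lemma 2 gives $G_j=\tilde G_j$ for all $j$. Gaussian convolution is injective on functions of polynomial growth, because the Fourier transform of $\varphi_\Sigma$ has no zeros. Hence $k_j=\tilde k_j$ almost everywhere, and (4) gives the result. ∎

*Proof of Theorem 2.* We use two identities. The definition of $T_\beta$ gives $c\,\partial_cT_\beta[F]=T_\beta[\mathcal EF]$. Also, $\mathcal E$ commutes with linear changes of variables.

(a) For large $h$, the second divided difference of $c\mapsto\phi_h(cr^{-h})$ vanishes at any three distinct nonzero points. By Fact 2, $T_\beta[U](c,Q)$ is affine in $c$. Applying $c^2\partial_c^2$ gives $T_\beta[\mathcal E(\mathcal E-1)U]\equiv0$ for every $\beta$.

By Fact 1 and Lemma 2, $\mathcal E(\mathcal E-1)G_j=0$ for every $j$. This operator multiplies the Taylor component of degree $\ell$ by $\ell(\ell-1)$, so $G_j$ is affine. Gaussian convolution is injective and fixes affine functions, so $k_j$ is almost everywhere equal to an affine function. By (4), so is $m_h$.

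(b) Replacing $V$ by $V+\iota x_0$, we may take $x_0=0$. Put $U^+(v)=U(v)+U(-v)$. By Fact 2,

$$T_\beta[U^+](c,Q)=T_\beta[U](c,Q)+T_\beta[U](-c,Q)$$

is constant in $c$. Hence $\mathcal EU^+$ is flat. Lemma 2 shows that each $G_j(v)+G_j(-v)$ is annihilated by $\mathcal E$, and is therefore constant. It follows that $k_j(s)+k_j(-s)$ is constant almost everywhere. Since $P_0$ commutes with reflection, (4) gives the result. ∎

### A.5 Proof of Theorem 3

Let $K=[-1,1]^n$ and let $\upsilon$ be the uniform law on $K$. Define a kernel $J$ by $J(s,\cdot)=\delta_s$ for $s\notin K$, and

$$J(s,\cdot)=\tfrac12\upsilon+\tfrac14\delta_{2s+4\mathbf e_1}+\tfrac14\delta_{2s-4\mathbf e_1}\qquad(s\in K).$$

This kernel preserves means, and both atoms in the display lie outside $K$.

The first economy has kernel $P_1=P_0J$. Its conditional mean is $As$. Its density is positive, and its restriction to $K$ is $\frac12P_0(s,K)\,\upsilon$. The measure $(P_1-P_0)(s,\cdot)$ is supported in a fixed bounded set and has total mass at most $2P_0(s,K)$ in absolute value. For every $\kappa<1$,

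$$P_0(s,K)\le C\exp\Big(-\tfrac12\inf_{y\in K}|y-As|_\Omega^2\Big)\le C_\kappa\exp\big(-\tfrac\kappa2|As|_\Omega^2\big).$$

So $P_1$ satisfies (3) for every $\kappa<1$ and every $d$.

Since $A\Sigma A'\prec\Sigma$, the matrix $A$ is a strict contraction in $|\cdot|_\Sigma$. Hence, for every integer $i\ge1$, the function $\mathcal V=1+|\cdot|_\Sigma^{2i}$ satisfies $P_1\mathcal V\le\vartheta\mathcal V+C$ with $\vartheta<1$. On each sublevel set of $\mathcal V$, the kernel dominates a positive multiple of $\upsilon$.

Under these two conditions, Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law $\nu$, with $\nu(\mathcal V)<\infty$ and $\|P_1^h(s,\cdot)-\nu\|_{TV}\le C\rho^h\mathcal V(s)$ for some $\rho<1$. The stationary chain therefore has all moments and is geometrically $\beta$-mixing. Its mean is fixed by $A$ and so is zero.

Let $\nu_W$ be the marginal law of the controls under $\nu$, and put $\nu_x=\delta_x\otimes\nu_W$. Choose a nonzero continuous $f_2$, supported in $[-1,1]^{n-1}$, that integrates to zero under both Lebesgue measure and $\nu_W$. This imposes two linear constraints on an infinite-dimensional space. Choose a nonzero continuous $f_1$ supported in $[0,1]$. Put $f(x,w)=f_1(x)f_2(w)$, scaled so that $\|f\|_\infty\le\frac1{12}\inf_{s\in K}P_0(s,K)$.

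Then $\upsilon(f)=0$, so $Jf=0$, and

$$P_1f=0,\qquad \nu(f)=0,\qquad \nu_x(f)=0\ \text{ for every }x. \tag{9}$$

The second economy has kernel

$$P_2(s,\mathrm dy)=P_1(s,\mathrm dy)+3f(s)\,y_n\,\upsilon(\mathrm dy).$$

The added measure has total mass zero, and $P_2(s,\cdot)\ge\frac14P_0(s,K)\,\upsilon$. Thus $P_2$ is a Markov kernel with positive density. It differs from $P_1$ only for $s,y\in K$, so the tail and mixing arguments apply to it as well.

By (9), $\nu P_2=\nu$. Also $\nu_xP_1^h(f)=0$ for all $h\ge0$, so induction gives $\nu_xP_2^h=\nu_xP_1^h$. This common law has mean $A^h\iota x$, which proves (b). Finally, $3\int y_n^2\,\upsilon(\mathrm dy)=1$ gives $P_2g=P_1g+f$, which proves (c). ∎

### A.6 Proof of Proposition 1

Let $p\neq0$ be a homogeneous polynomial and put $g=\exp(-\frac12\nabla'\Sigma\nabla)p$, so that $g*\varphi_\Sigma=p$. In Example 2, $\iota X_t+V_t\sim N(0,\Sigma)$ with $X_t$ independent of $V_t$. Hence

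$$\mathbb E\,\phi_h(x+X_t)=p(A^h\iota x).$$

Gaussian smoothing is injective on polynomials. Therefore $\phi_h\equiv0$ whenever $p(A^h\iota)=0$.

(a) If Assumption 2(a) fails, take for $p$ a nonzero linear form that vanishes on all $A^h\iota$.

Otherwise, $\iota$ has nonzero coordinates $\zeta_i$ in an eigenbasis. Failure of Assumption 2(b) gives distinct $\alpha,\beta\in\mathbb N^n$ with $|\alpha|=|\beta|$ and $\lambda^\alpha=\lambda^\beta$. In eigen-coordinates $z$, the polynomial $\zeta^\beta z^\alpha-\zeta^\alpha z^\beta$ vanishes at every $A^h\iota$. Take its real or imaginary part on $\mathbb R^n$, whichever is nonzero.

In either case, if $\iota'\nabla p\equiv0$, replace $p(s)$ by $p(s)\,\iota's$. Then $\iota'\nabla p\not\equiv0$, and so $\iota'\nabla g\not\equiv0$.

(b) The map from $g$ to its ASFs is linear. Suppose $g\ne0$ has leading homogeneous part $p$, of degree $k\le d$, and that $\phi_0,\dots,\phi_{N-1}$ vanish. Write $p=\sum_{|\alpha|=k}p_\alpha z^\alpha$ in eigen-coordinates. The coefficient of $x^k$ in $\phi_h$ is

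$$p(A^h\iota)=\sum_{|\alpha|=k}p_\alpha\zeta^\alpha(\lambda^\alpha)^h.$$

There are at most $N$ numbers $\lambda^\alpha$ in this sum, and they are distinct by Assumption 2(b). The Vandermonde determinant forces $p=0$, a contradiction.

Conversely, homogeneous polynomials of degree $d$ form a space of dimension $N$. Given fewer than $N$ horizons, some nonzero $p$ in this space vanishes at all the corresponding points $A^h\iota$. The associated $g$ is nonzero and has zero ASFs at those horizons. ∎
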